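\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{\Large\bf The Speed of Smooth Zero-Gradient-Sum Algorithms on Trees: A Parity Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, how fast a continuous-time {\em Zero-Gradient-Sum} (ZGS) algorithm can converge on each tree and in each dimension $n$. We consider all ZGS algorithms whose couplings are differentiable at the optimizer, with link gains at most $\Gamma$, applied to strongly convex functions with curvatures at most $\Theta$. Speed is measured by the time needed to reduce the Lyapunov function fourfold from every state on the zero-gradient-sum manifold. The answer depends on the parity of $n$. In units of $\Theta/\Gamma$, the optimal time for odd $n$ has order $\mu+1/(n\lambda_2)$, where $\lambda_2$ is the algebraic connectivity and $\mu$ is the largest size of the smaller side of a link. For even $n$, it has the order of the inverse square root of an explicitly weighted algebraic connectivity. On some $N$-node trees of maximum degree three, these orders are $N$ in every odd dimension and $\sqrt N$ in every even one. We also obtain the worst case over connected graphs of diameter at most $D$, $3\le D<N$: order $N(1+D/n)$ for odd $n$ and $N$ for even $n$. The upper bounds are attained by linear couplings, with no auxiliary states.
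\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies how quickly the $N$ nodes of a network can find
\begin{align}
x^*=\operatornamewithlimits{arg\,min}_{x\in\R^n}\sum_{i=1}^Nf_i(x)\label{eq:problem}
\end{align}
when node $i$ holds the strongly convex function $f_i$ and its only dynamic state is its estimate of $x^*$. Distributed averaging is the case $f_i(x)=\frac12\|x-y_i\|^2$. There, the standard consensus flow needs time of order $1/\lambda_2$, where $\lambda_2$ is the algebraic connectivity \cite{OM04}.

Earlier work relevant to improving this time falls into three groups. The first proves limits for scalar states: on a path, order $N^2$ steps are needed by symmetric Markov chains \cite{BDSX06} and by all differentiable memoryless averaging rules \cite{OT11}. The second gains speed by enlarging the state, through lifting \cite{DHN00,CLP99}, momentum \cite{Ols14}, or Chebyshev iterations \cite{SBBLM17}. The third lets the coordinates of a vector state interact, through positive semidefinite weights \cite{TA17} or rotations \cite{Ren09}. It is mainly concerned with whether agreement is reached and which patterns of motion appear.

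In \cite{LT12}, Lu and Tang introduced {\em Zero-Gradient-Sum} (ZGS) algorithms for problem \eqref{eq:problem}. These conserve the sum of the local gradients and decrease a Lyapunov function $V$ built from the $f_i$'s. For the subfamily whose couplings are differences of gradients, they proved that $V$ decays at a rate of at least $2\gamma\lambda_2/\Theta$. Here $\Theta$ bounds the curvatures of the $f_i$'s, and the link gains lie between $\gamma$ and $\Gamma$. Their definition admits many other algorithms, and their analysis leaves open whether any of them is substantially faster.

In this paper, we answer that question on every tree, for couplings that are differentiable at the optimizer and have link gains at most $\Gamma$. Let $\tau^*$ be the best time in which such an algorithm can reduce $V$ fourfold, uniformly over the functions and over the initial states with zero gradient sum. We prove that
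\begin{align}
\tau^*\asymp\frac{\Theta}{\Gamma}\cdot\begin{cases}\Lambda, & \text{if $n$ is even},\\[2pt] \mu+\dfrac{1}{n\lambda_2}, & \text{if $n$ is odd},\end{cases}\label{eq:law}
\end{align}
where $\asymp$ denotes equality up to absolute constant factors. The tree parameters $\mu$ and $\Lambda$ are defined in Section~\ref{sec:prel} and satisfy $\lambda_2^{-1/2}\le\Lambda\le\mu\le2/\lambda_2$. In odd dimensions, therefore, the guarantee of \cite{LT12} with $\gamma=\Gamma$ is within a factor $O(n)$ of optimal on every tree. In even dimensions, $\lambda_2$ can sometimes be replaced by $\sqrt{\lambda_2}$, and $\Lambda$ measures how much branching stands in the way. We deduce the sharp worst case over all connected graphs with a given size and a diameter bound of at least three.

Parity enters through the Lyapunov condition of \cite{LT12}, which makes every link of a tree passive. In even dimensions, a passive link can rotate the disagreement between its endpoints while dissipating almost nothing. In odd dimensions, it must act as a resistor in some direction. The closest earlier lower bound we know is the scalar one in \cite{OT11}, from which we borrow the idea of linearizing at an equilibrium. We also draw on acceleration by antisymmetric terms \cite{HHS05}, the cross-term Lyapunov functions of hypocoercivity \cite{Vil09}, heavy-path decompositions \cite{ST83}, and the dyadic Carleson embedding theorem (see, e.g., \cite{NTV99}).

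\section{Preliminaries}\label{sec:prel}

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. If $0\le\nabla^2f\le\Theta I_n$ on $\R^n$, then \cite[Theorem~2.1.5]{Nes04}
\begin{align}
f(y)-f(x)-\nabla f(x)^T(y-x)\ge\frac{1}{2\Theta}\|\nabla f(y)-\nabla f(x)\|^2,\quad\forall x,y\in\R^n.\label{eq:coco}
\end{align}

Consider a tree with node set $\cV$ and $N\ge2$ nodes. The {\em branches} at a node $i$ are the components left when $i$ is deleted. The two largest, with ties broken arbitrarily, are its {\em main branches}, and the links joining $i$ to them are its {\em main links}. A leaf has only one of each. Let $\cS_i\ni i$ be the set of nodes outside the main branches at $i$, and let $s_i=|\cS_i|$. Thus $s_i=1$ exactly when $i$ has degree at most two.

Root the tree at a centroid $o$, i.e., a node whose branches all have at most $N/2$ nodes, and let $\cV'=\cV\setminus\{o\}$. Let $\cT_i$ consist of $i$ and its descendants, and let $m_i=|\cT_i|$. Write $j\wedge l$ for the lowest node whose subtree contains both $j$ and $l$. For $i\in\cV'$, let $\pi(i)$ be the parent of $i$, refer to $\{i,\pi(i)\}$ as {\em link $i$}, and put
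\begin{align*}
\sigma_i=\min\{s_i,s_{\pi(i)}\}.
\end{align*}
Because $m_i\le N/2$, the main links of $i\in\cV'$ lead to its parent and, unless $i$ is a leaf, to a child with the largest subtree. In particular, $\cS_i\subset\cT_i$.

For $\bz=(z_i)_{i\in\cV}$ with scalar or vector entries, let $\bz_{\mathcal P}$ be its restriction to $\mathcal P\subset\cV$ and let $q_i(\bz)=\sum_{l\in\cT_i}z_l$. Let $\cZ_n=\{\bz\in\R^{nN}:\sum_iz_i=0\}$. Expanding $x_l-x_o$ along the path from $o$ to $l$ gives
\begin{align}
\bz^T\bx=\sum_{i\in\cV'}q_i(\bz)^T(x_i-x_{\pi(i)}),\quad\forall\bz\in\cZ_n,\;\forall\bx\in\R^{nN}.\label{eq:parts}
\end{align}
If $L$ is the Laplacian with link weights $1/\omega_i$ and $Lx=u$, then $x_i-x_{\pi(i)}=\omega_iq_i(u)$, so that $u^Tx=\sum_i\omega_iq_i(u)^2$. This proves the first formula below, and the other two are definitions:
\begin{align}
\frac1{\lambda_2}=\max_{u\in\cZ_1,\,\|u\|=1}\sum_{i\in\cV'}q_i(u)^2,\qquad
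\Lambda^2=\max_{u\in\cZ_1,\,\|u\|=1}\sum_{i\in\cV'}\sigma_iq_i(u)^2,\qquad
\mu=\max_{i\in\cV'}m_i.\label{eq:params}
\end{align}
Equivalently, $\Lambda^{-2}$ is the algebraic connectivity of the tree with link weights $1/\sigma_i$.

We will use two kinds of test vectors. First, centering and normalizing the indicator of $\cT_i$, $i\in\cV'$, gives a unit vector $u^{(i)}\in\cZ_1$ with
\begin{align}
q_i(u^{(i)})^2=m_i(N-m_i)/N\ge m_i/2.\label{eq:indicator}
\end{align}
Second, if $c$ is a child of $o$ and $\bz$ is given on $\cT_c$, let $\tilde\bz$ be its zero-sum extension that is constant outside $\cT_c$. Then
\begin{align}
\|\tilde\bz\|^2=\|\bz\|^2+\|q_c(\bz)\|^2/(N-m_c)\le2\|\bz\|^2.\label{eq:extension}
\end{align}
Finally, let $M\in\R^{N\times N}$ have $M_{jl}$ equal to the depth of $j\wedge l$, so that $u^TMu=\sum_{i\in\cV'}q_i(u)^2$ for all $u\in\R^N$.

\begin{proposition}\label{pro:tree}
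For every tree, the following hold.
\begin{enumerate}
\item[(i)] $\sum_{j\in\cV':\,m_j\le b}s_j\|\bz_{\cT_j}\|^2\le b\|\bz\|^2$ for all $b>0$ and all $\bz$.
\item[(ii)] The nodes $j$ whose sets $\cS_j$ contain a given node lie on one path from the root. If $j$ and $k$ are two of them and $k$ is below $j$, then $m_k\le\min\{s_j,m_j/2\}$.
\item[(iii)] $1/\lambda_2\le\|M\|\le2/\lambda_2$.
\item[(iv)] $\lambda_2^{-1/2}\le\Lambda\le\mu\le2/\lambda_2$, and $\sigma_i^2\le\sigma_im_i\le2\Lambda^2$ for all $i\in\cV'$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $k$ is a child of $j\in\cV'$, then $s_j\le m_j-m_k$. Hence the sum of the $s_j$'s along a downward path in $\cV'$ is at most the subtree size of its top node. This bounds the coefficient of each $\|z_l\|^2$ in~(i) by $b$.

In~(ii), the first claim follows from $\cS_j\subset\cT_j$. The subtree $\cT_k$ lies in one branch at $j$ and meets $\cS_j$, so that branch is not a main one. It therefore has at most $\min\{s_j,m_j/2\}$ nodes.

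The first inequality in~(iii) follows from \eqref{eq:params}. For the second, $M$ is block diagonal, with a zero block for $o$ and one block for each branch at $o$. For $u$ supported on one such branch, \eqref{eq:params} and \eqref{eq:extension} give $u^TMu\le\sum_iq_i(\tilde u)^2\le2\|u\|^2/\lambda_2$.

In~(iv), $\sigma_i\ge1$ gives $\Lambda^2\ge1/\lambda_2$. Since $\sigma_iq_i(u)^2\le\mu s_i\|u_{\cT_i}\|^2$, (i) gives $\Lambda\le\mu$. The rest follows from \eqref{eq:params}, \eqref{eq:indicator}, and $\sigma_i\le s_i\le m_i$.
\end{proof}

The next proposition is the known Carleson embedding theorem, in the form we need:

\begin{proposition}\label{pro:carleson}
Let $c\in\cV$, and let $a_i\ge0$ satisfy $\sum_{i\in\cT_k}a_i\le Cm_k$ for all $k\in\cT_c$. Then $\sum_{i\in\cT_c}a_i(q_i(u)/m_i)^2\le4C\|u\|^2$ for every nonnegative $u\in\R^{\cT_c}$.
\end{proposition}

\begin{proof}
Let $\hat u_l$ be the largest of the means $q_i(u)/m_i$ with $l\in\cT_i\subset\cT_c$. The set $\mathcal H_t=\{l:\hat u_l>t\}$ is the disjoint union of the maximal subtrees with mean above $t$. Hence $\sum_{i:\,q_i(u)/m_i>t}a_i\le C|\mathcal H_t|$ and $t|\mathcal H_t|\le\sum_{l\in\mathcal H_t}u_l$. Integrating the first inequality against $2t\,dt$ bounds the sum in question by $C\|\hat u\|^2$. Integrating the second gives $\|\hat u\|^2\le2u^T\hat u$, so that $\|\hat u\|\le2\|u\|$.
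\end{proof}

\section{Problem Formulation}\label{sec:probform}

Let $\cG=(\cV,\mathcal E)$ be a connected, undirected graph with $N\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbors of node $i$. Fix constants $\Theta,\Gamma>0$.

\begin{assumption}\label{asm:f}
Each $f_i:\R^n\to\R$ is strongly convex and has a locally Lipschitz Hessian that satisfies $\nabla^2f_i\le\Theta I_n$ everywhere.
\end{assumption}

A {\em ZGS algorithm} \cite[Definition~1]{LT12} has dynamics
\begin{align}
\dot x_i=(\nabla^2f_i(x_i))^{-1}\phi_i(\bx),\quad\forall i\in\cV,\label{eq:dyn}
\end{align}
where $\phi_i$ is locally Lipschitz, involves only the states of $i$ and its neighbors, and obeys
\begin{align}
\sum_{i\in\cV}\phi_i(\bx)&=0,\quad\forall\bx\in\R^{nN},\label{eq:conserve}\\
\sum_{i\in\cV}x_i^T\phi_i(\bx)&<0,\quad\text{unless }x_1=x_2=\cdots=x_N.\label{eq:dissipate}
\end{align}
It starts on the manifold $\mathcal M=\{\bx:\sum_i\nabla f_i(x_i)=0\}$, for instance at the local minimizers. We allow the $\phi_i$'s to depend on the whole graph and on all the functions, which only strengthens the lower bounds. By \cite[Theorem~1]{LT12}, every solution starting on $\mathcal M$ exists for all $t\ge0$, remains on $\mathcal M$, and tends to $\bx^*=(x^*,\ldots,x^*)$. Along it, the function
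\begin{align*}
V(\bx)=\sum_{i\in\cV}\big[f_i(x^*)-f_i(x_i)-\nabla f_i(x_i)^T(x^*-x_i)\big]
\end{align*}
has derivative $\dot V=\sum_ix_i^T\phi_i(\bx)\le0$.

Multiplying the $\phi_i$'s by a constant merely rescales time, so a comparison of speeds requires a bound on the gains:

\begin{assumption}\label{asm:phi}
Each $\phi_i$ is differentiable at $\bx^*$, and $\|\frac{\partial\phi_i}{\partial x_j}(\bx^*)\|\le\Gamma$ for all $j\in\mathcal N_i$.
\end{assumption}

The algorithms whose rates are analyzed in \cite{LT12} have $\phi_i=\sum_{j\in\mathcal N_i}[\nabla g_{\{i,j\}}(x_j)-\nabla g_{\{i,j\}}(x_i)]$. They satisfy Assumption~\ref{asm:phi} with the constant called $\Gamma$ there.

\begin{definition}\label{def:time}
The {\em convergence time} $\tau$ of a ZGS algorithm is the infimum of the $t\ge0$ such that $V(\bx(t))\le\frac14V(\bx(0))$ for all functions satisfying Assumption~\ref{asm:f} and all $\bx(0)\in\mathcal M$. The {\em optimal convergence time} $\tau^*(\cG,n)$ is the infimum of $\tau$ over the ZGS algorithms satisfying Assumption~\ref{asm:phi}.
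\end{definition}

Our aim is to determine $\tau^*(\cG,n)$. The benchmark is \cite[Corollary~1]{LT12}, which for $g_{\{i,j\}}(x)=\frac\Gamma2\|x\|^2$ gives
\begin{align}
\tau^*(\cG,n)\le\frac{\Theta\ln2}{\Gamma\lambda_2}.\label{eq:benchmark}
\end{align}
Replacing $f_i$, $\phi_i$, and $t$ by $f_i/\Theta$, $\phi_i/\Gamma$, and $\Gamma t/\Theta$, we may and do take $\Theta=\Gamma=1$ in all proofs.

\begin{remark}
A uniform estimate $V(\bx(t))\le Ce^{-\rho t}V(\bx(0))$ implies $\rho\le\ln(4C)/\tau$. Thus, a lower bound on $\tau$ limits the rate achievable with a given prefactor $C$. We make no claim about asymptotic rates with unrestricted prefactors.
\end{remark}

\section{Rotating Zero-Gradient-Sum Algorithms}\label{sec:algo}

In this section, we construct a family of ZGS algorithms on a tree. Give each link $i$ a matrix $R_i\in\R^{n\times n}$ with positive definite symmetric part, and set
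\begin{align}
J_i=\Gamma R_i^{-1}(x_i-x_{\pi(i)}),\qquad\phi_i=-J_i+\sum_{k:\,\pi(k)=i}J_k,\label{eq:flux}
\end{align}
with $J_o=0$. One may view $R_i$ as the impedance of the link and $J_i$ as the current through it. Condition \eqref{eq:conserve} is immediate. Condition \eqref{eq:dissipate} holds because
\begin{align}
\sum_{i\in\cV}x_i^T\phi_i=-\frac1\Gamma\sum_{i\in\cV'}J_i^TR_iJ_i.\label{eq:Vdot}
\end{align}

Assumption~\ref{asm:phi} amounts to $\|R_i^{-1}\|\le1$, so no single impedance can be small. Two impedances in series can nevertheless have a small sum, if they are close to opposite quarter turns. To exploit this, choose signs $\varsigma_i\in\{\pm1\}$ such that the two main links of each non-leaf node have opposite signs. For example, alternate the signs with depth, and then reverse them on one main link of $o$ and on all links below it.

\begin{definition}\label{def:rot}
Let $\cI\subset\cV$ be a set of nodes, called {\em pivots}, such that every link is a main link of some pivot. For each $j\in\cI$, let $\varepsilon_j>0$, let $D_j=D_j^T\ge\varepsilon_jI_n$, and let $K_j=-K_j^T$ with $\|K_j\|\le1$. The associated {\em rotating ZGS algorithm} is given by \eqref{eq:dyn} and \eqref{eq:flux} with
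\begin{align*}
R_i=\sum_{j\in\cI:\ \text{link $i$ is a main link of $j$}}(D_j+\varsigma_iK_j).
\end{align*}
\end{definition}

The following theorem reduces the global analysis of these nonlinear systems to two inequalities that do not involve the $f_i$'s. In it, $w_j(\bz)=\sum_{l\in\cS_j}z_l$.

\begin{theorem}\label{thm:hypo}
Consider a rotating ZGS algorithm on a tree, and let Assumption~\ref{asm:f} hold. Suppose $\alpha>0$ is such that, for all $\bz\in\cZ_n$,
\begin{align}
\sum_{i\in\cV'}q_i(\bz)^TR_iq_i(\bz)&\le\alpha\|\bz\|^2,\label{eq:condA}\\
\sum_{j\in\cI}\|w_j(\bz)\|^2/\varepsilon_j&\le\alpha\|\bz\|^2.\label{eq:condB}
\end{align}
Then, for every $\bx(0)\in\mathcal M$,
\begin{align}
V(\bx(t))\le5V(\bx(0))\exp\Big(-\frac{\Gamma t}{5\alpha\Theta}\Big),\quad\forall t\ge0.\label{eq:decay}
\end{align}
In particular, $\tau\le15\alpha\Theta/\Gamma$.
\end{theorem}

\begin{proof}
Let $z_i=\nabla f_i(x_i)-\nabla f_i(x^*)$, so that $\bz\in\cZ_n$ and $\dot z_i=\phi_i$. Abbreviate $q_i=q_i(\bz)$ and $w_j=w_j(\bz)$. By \eqref{eq:flux}, $\dot q_i=-J_i$. Applying \eqref{eq:coco} to $x_i$ and $x^*$ in both orders, and using \eqref{eq:parts}, we get
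\begin{align}
\|\bz\|^2\le2V,\qquad\sum_{i\in\cV'}q_i^TR_iJ_i=\sum_{i\in\cV}z_i^T(x_i-x^*)\ge V+\tfrac12\|\bz\|^2.\label{eq:coercive}
\end{align}

For a pivot $j$, let $(q_j^+,J_j^+)$ and $(q_j^-,J_j^-)$ be the pairs $(q_i,J_i)$ on its main links of sign $+1$ and $-1$. If one of these links is absent, take the corresponding pair to be zero. If $j=o$, negate the second pair. In all cases, $\dot q_j^\pm=-J_j^\pm$, and $q_j^+-q_j^-$ equals $w_j$ or $-w_j$. Define
\begin{align*}
W=\frac12\sum_{i\in\cV'}q_i^TR_iq_i-\sum_{j\in\cI}(q_j^+)^TK_jq_j^-.
\end{align*}
Since $K_j$ is skew-symmetric,
\begin{align*}
|(q_j^+)^TK_jq_j^-|\le\|q_j^+\|\|w_j\|\le\tfrac12(q_j^+)^TD_jq_j^++\tfrac12\|w_j\|^2/\varepsilon_j.
\end{align*}
Also, $\sum_j(q_j^+)^TD_jq_j^+\le\sum_iq_i^TR_iq_i$. Therefore \eqref{eq:condA}, \eqref{eq:condB}, and \eqref{eq:coercive} yield
\begin{align}
-\alpha V\le W\le3\alpha V.\label{eq:Wbounds}
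\end{align}

Next, skew-symmetry gives
\begin{align*}
-\frac{d}{dt}(q_j^+)^TK_jq_j^-=-(q_j^+)^TK_jJ_j^++(q_j^-)^TK_jJ_j^-+(q_j^+-q_j^-)^TK_j(J_j^++J_j^-).
\end{align*}
Summed over $j$, the first two terms on the right are the contribution of the skew-symmetric parts of the $R_i$'s to $-\sum_iq_i^TR_iJ_i$. The derivative of the first sum in $W$ is the contribution of the symmetric parts. Hence
\begin{align*}
\dot W=-\sum_{i\in\cV'}q_i^TR_iJ_i+\sum_{j\in\cI}(q_j^+-q_j^-)^TK_j(J_j^++J_j^-).
\end{align*}
By \eqref{eq:Vdot}, $\sum_j\varepsilon_j\|J_j^++J_j^-\|^2\le-2\dot V$. By the Cauchy--Schwarz inequality and \eqref{eq:condB}, the last sum in $\dot W$ is thus at most $\|\bz\|(-2\alpha\dot V)^{1/2}\le\frac12\|\bz\|^2-\alpha\dot V$. With \eqref{eq:coercive}, this gives $\dot W+\alpha\dot V\le-V$.

Finally, let $U=W+2\alpha V$. By \eqref{eq:Wbounds}, $\alpha V\le U\le5\alpha V$. Since $\dot V\le0$, we have $\dot U\le-V\le-U/(5\alpha)$, which proves \eqref{eq:decay}. The last claim follows from $5\ln20<15$.
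\end{proof}

\begin{remark}
Estimate \eqref{eq:decay} also holds if, as in \cite{LT12}, $\nabla^2f_i\le\Theta I_n$ is known only on the set $\mathcal C_i$ where the $i$th term of $V$ is at most $V(\bx(0))$. Indeed, let $\hat f_i$ be the convex conjugate of $f_i$. Then $\nabla f_i(\mathcal C_i)$ is a sublevel set of $p\mapsto\hat f_i(p)-p^Tx^*$, hence convex, and $\nabla^2\hat f_i\ge I_n/\Theta$ on it. This gives \eqref{eq:coco} for $x,y\in\mathcal C_i$, which is all the proof uses.
\end{remark}

\section{Convergence Time Analysis}\label{sec:anal}

In this section, we first tune the algorithms of Section~\ref{sec:algo} and then show that they are optimal on every tree, up to absolute constants.

\begin{theorem}\label{thm:upper}
On every tree, there is a rotating ZGS algorithm that satisfies Assumption~\ref{asm:phi}, has couplings independent of the $f_i$'s, and obeys \eqref{eq:decay} under Assumption~\ref{asm:f} with
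\begin{align*}
\alpha=21\Lambda\quad\text{if $n$ is even},\qquad\alpha=4\Big(\mu+\frac1{n\lambda_2}\Big)\quad\text{if $n$ is odd}.
\end{align*}
\end{theorem}

\begin{proof}
We verify \eqref{eq:condA} and \eqref{eq:condB}. By the Cauchy--Schwarz inequality,
\begin{align}
\|w_j\|^2\le s_j\|\bz_{\cS_j}\|^2\quad\forall j\in\cV,\qquad\sum_{\text{main links $i$ of $j$}}\|q_i\|^2\le2m_j\|\bz_{\cT_j}\|^2\quad\forall j\in\cV'.\label{eq:CS}
\end{align}

{\em Even $n$.} Let link $i$ select node $i$ if $s_i\le s_{\pi(i)}$, and node $\pi(i)$ otherwise. In the latter case $m_i>s_{\pi(i)}$, so $\cT_i$ is a main branch at $\pi(i)$. Each link is thus a main link of the node it selects. Let $\cI$ be the set of selected nodes. For $j\in\cI$, fix a link $e(j)$ that selects it. The map $e$ is injective, and $s_j=\sigma_{e(j)}\le\sqrt2\Lambda$ by Proposition~\ref{pro:tree}(iv).

Fix a skew-symmetric orthogonal matrix $K$, which exists as $n$ is even, and put
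\begin{align*}
K_j=K,\qquad D_j=\varepsilon_jI_n,\qquad\varepsilon_j=\frac{s_j}{\min\{\Lambda,m_j\}}.
\end{align*}
Each $R_i$ has the form $\varepsilon I_n\pm K$ or $\varepsilon I_n\pm2K$, so $\|R_i^{-1}\|\le1$.

By \eqref{eq:CS}, $\|w_j\|^2/\varepsilon_j\le\min\{\Lambda,m_j\}\|\bz_{\cS_j}\|^2$. Fix a node $l$, and list the pivots $j$ with $l\in\cS_j$ from the top down as $j_1,j_2,\ldots$. By Proposition~\ref{pro:tree}(ii), the total coefficient of $\|z_l\|^2$ is at most $\Lambda+m_{j_2}+m_{j_3}+\cdots\le\Lambda+2s_{j_1}\le4\Lambda$. Hence
\begin{align}
\sum_{j\in\cI}\|w_j\|^2/\varepsilon_j\le4\Lambda\|\bz\|^2.\label{eq:evenB}
\end{align}

The left side of \eqref{eq:condA} is the sum of $\varepsilon_j\|q_i\|^2$ over the pivots $j$ and their main links $i$. Pivots with $m_j<\Lambda$ are in $\cV'$, since $\Lambda\le\mu<N$. By \eqref{eq:CS} and Proposition~\ref{pro:tree}(i), they contribute at most $2\Lambda\|\bz\|^2$. Any other pivot has $\varepsilon_j=\sigma_{e(j)}/\Lambda\le\sqrt2$ and contributes at most
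\begin{align*}
\varepsilon_j\big(3\|q_{e(j)}\|^2+2\|w_j\|^2\big)\le\frac3\Lambda\sigma_{e(j)}\|q_{e(j)}\|^2+4\|w_j\|^2/\varepsilon_j.
\end{align*}
By \eqref{eq:params}, applied to each coordinate, and \eqref{eq:evenB}, these terms add up to at most $19\Lambda\|\bz\|^2$. So $\alpha=21\Lambda$ works.

{\em Odd $n$.} Choose the pivots from the top down. The root is not a pivot, and $j\in\cV'$ is a pivot unless $\pi(j)$ is a pivot having link $j$ as a main link. Every link is then a main link of exactly one pivot. Index the coordinates of $\R^n$ by the residues modulo $n$, and color each pivot and its main links by the depth of the pivot modulo $n$.

For a pivot $j$ of color $k$, let $P_j$ be the orthogonal projection onto the $k$th coordinate axis. Let $K_j$ be a skew-symmetric matrix that vanishes on this axis and is orthogonal on its even-dimensional complement. Put
\begin{align*}
\varepsilon_j=s_j/m_j,\qquad D_j=\varepsilon_jI_n+P_j.
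\end{align*}
Each singular value of $D_j\pm K_j$ is $1+\varepsilon_j$ or $(1+\varepsilon_j^2)^{1/2}$, so $\|R_i^{-1}\|\le1$. By \eqref{eq:CS} and Proposition~\ref{pro:tree}(ii), the left side of \eqref{eq:condB} is at most $2\mu\|\bz\|^2$. By \eqref{eq:CS} and Proposition~\ref{pro:tree}(i), the terms $\varepsilon_jI_n$ contribute at most $2\mu\|\bz\|^2$ to \eqref{eq:condA}.

The terms $P_j$ contribute $\sum_k(z^k)^TM^kz^k$. Here $z^k\in\R^N$ collects the $k$th coordinates of $\bz$, and $M^k_{jl}$ counts the links of color $k$ between $o$ and $j\wedge l$. If link $i$ has color $k$, the depth of $i$ is congruent to $k$ or $k+1$. Thus $M^k_{jl}\le2\lceil M_{jl}/n\rceil$. Let $F_{jl}=1$ if $j$ and $l$ lie in the same branch at $o$, and $F_{jl}=0$ otherwise, so that $\|F\|=\mu$. The nonnegative matrix $M^k$ is entrywise at most $2F+\frac2nM$. By Proposition~\ref{pro:tree}(iii), $\|M^k\|\le2\mu+4/(n\lambda_2)$, and the stated $\alpha$ works.
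\end{proof}

We now turn to lower bounds. The proposition below shows that, to first order, every algorithm under consideration on a tree is a network of passive impedances, even if it is not given in the pairwise form \eqref{eq:flux}:

\begin{proposition}\label{pro:linear}
Let $\Theta=\Gamma=1$. Consider a ZGS algorithm on a tree that satisfies Assumption~\ref{asm:phi} and has $\tau<\infty$. Then there are matrices $R_i\in\R^{n\times n}$, $i\in\cV'$, such that
\begin{gather}
v^TR_iv\ge0,\quad\|R_iv\|\ge\|v\|,\quad\forall v\in\R^n,\label{eq:passive}\\
\Big|\sum_{i\in\cV'}q_i(\by)^TR_iq_i(\bz)\Big|\le2\tau\|\by\|\|\bz\|,\quad\forall\by,\bz\in\cZ_n.\label{eq:green}
\end{gather}
\end{proposition}

\begin{proof}
Take $f_i(x)=\frac12\|x\|^2$. Then $\bx^*=0$, $\mathcal M=\cZ_n$, $V=\frac12\|\bx\|^2$, and $\dot\bx=\phi(\bx)$. If $\mathbf c$ has equal entries, \eqref{eq:conserve} and \eqref{eq:dissipate} give $\by^T\phi(\mathbf c+\delta\by)\le0$ for all $\by$ and all $\delta>0$. Letting $\delta\to0$ shows that $\phi(\mathbf c)=0$. Let $A$ be the negative of the Jacobian of $\phi$ at $0$. Then $A$ annihilates every such $\mathbf c$, has its range in $\cZ_n$, and satisfies $\bx^TA\bx\ge0$ for all $\bx$.

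Since $\|\bx(t)\|\le\|\bx(0)\|$, variation of constants gives $\bx(\tau)=e^{-\tau A}\bx(0)+o(\|\bx(0)\|)$ as $\bx(0)\to0$. On $\cZ_n$, therefore, $\|e^{-\tau A}\|\le\frac12$, while $\|e^{-tA}\|\le1$ for all $t\ge0$. It follows that $A$ is invertible on $\cZ_n$, and that its inverse $\int_0^\infty e^{-tA}dt$ has norm at most $2\tau$.

The linear function $\bx\mapsto q_i(A\bx)$ involves only the states in $\cT_i\cup\{\pi(i)\}$. It also equals $-\sum_{l\notin\cT_i}(A\bx)_l$, which involves no state in $\cT_i$ other than $x_i$. As it vanishes when all the states agree,
\begin{align*}
q_i(A\bx)=B_i(x_i-x_{\pi(i)}),\qquad B_i=\frac{\partial\phi_i}{\partial x_{\pi(i)}}(0),\qquad\|B_i\|\le1.
\end{align*}
Taking $\bx$ equal to $v$ on $\cT_i$ and zero elsewhere shows that $v^TB_iv\ge0$. Since $A$ maps onto $\cZ_n$, $B_i$ is onto. Hence $R_i=B_i^{-1}$ exists and satisfies \eqref{eq:passive}. By \eqref{eq:parts}, the sum in \eqref{eq:green} is $\by^TA^{-1}\bz$.
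\end{proof}

The next theorem identifies the obstruction in odd dimensions:

\begin{theorem}\label{thm:odd}
Let $n$ be odd. Every ZGS algorithm on a tree that satisfies Assumption~\ref{asm:phi} has
\begin{align*}
\tau\ge\frac\Theta\Gamma\max\Big\{\frac\mu4,\frac1{2n\lambda_2}\Big\}.
\end{align*}
\end{theorem}

\begin{proof}
Assume $\tau<\infty$ and apply Proposition~\ref{pro:linear}. Because $n$ is odd, each $R_i$ has a real unit eigenvector $v_i$. By \eqref{eq:passive}, its eigenvalue is at least $1$. Completing $v_i$ to an orthonormal basis and using \eqref{eq:passive} again, we obtain $\operatorname{tr}R_i\ge1$.

Put $\by=\bz=u^{(i)}\otimes v_i$ in \eqref{eq:green}. All terms of the sum are nonnegative, and by \eqref{eq:indicator} the $i$th is at least $m_i/2$. Hence $2\tau\ge\mu/2$. Next, let $u$ attain the first maximum in \eqref{eq:params}. Put $\by=\bz=u\otimes v$, and sum over $v$ in an orthonormal basis of $\R^n$. This gives $2n\tau\ge\sum_iq_i(u)^2\operatorname{tr}R_i\ge1/\lambda_2$.
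\end{proof}

Thus, in odd dimensions, \eqref{eq:benchmark} is within a factor $2n\ln2$ of optimal on every tree. If the $B_i$'s are symmetric, as they are for gradient-difference couplings, then $R_i\ge I_n$ and the same argument gives $\tau\ge\Theta/(2\Gamma\lambda_2)$ for every $n$. The gains in Theorem~\ref{thm:upper} are therefore unavailable within the subfamily whose rates were analyzed in \cite{LT12}.

In even dimensions, impedances in series can cancel. The following theorem shows that branching limits such cancellation to what Theorem~\ref{thm:upper} achieves:

\begin{theorem}\label{thm:even}
For every $n\ge1$, every ZGS algorithm on a tree that satisfies Assumption~\ref{asm:phi} has $\tau\ge\Theta\Lambda/(130\Gamma)$.
\end{theorem}

\begin{proof}
Assume $\tau<\infty$, apply Proposition~\ref{pro:linear}, and put $\beta=4\tau$. Fix a unit vector $v\in\R^n$ and a child $c$ of $o$. We will show that
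\begin{align}
\sum_{i\in\cT_c}\sigma_iq_i(u)^2\le1030\beta^2\|u\|^2,\quad\forall u\in\R^{\cT_c}.\label{eq:goal}
\end{align}
Summing over $c$ then gives $\Lambda^2\le1030\beta^2<(130\tau)^2$. It suffices to prove \eqref{eq:goal} for $u\ge0$.

{\em Step 1: link $c$.} Deleting link $c$ leaves two sides. Each is partitioned into {\em pieces}: the endpoint of the link on that side, and the branches at that endpoint within the side. Consider a side with $m$ nodes, of which $s$ lie outside its largest such branch. We claim that it has subsets $\mathcal P$ and $\mathcal Q$ with $|\mathcal P|\ge m/2$ and $|\mathcal Q|\ge s/3$, such that none of these branches meets both.

If $m=1$, let both sets be the whole side. If a branch has at least $m/2$ nodes, take it and its complement in the side. Otherwise, every piece has at most $m/2$ nodes. Collect pieces in order of decreasing size until at least $m/3$ nodes are collected. Both the collection and its complement then have at least $m/3$ nodes, and we call the larger one $\mathcal P$. This proves the claim.

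On both sides, $m\ge m_c$ and $s\ge\sigma_c$. Let $a\in\cZ_1$ be the uniform probability vector on the set $\mathcal P$ in $\cT_c$, minus the one on the other set $\mathcal P$. Define $b\in\cZ_1$ likewise from the sets $\mathcal Q$. Then $\|a\|^2\le4/m_c$ and $\|b\|^2\le6/\sigma_c$. Moreover, $q_c(a)=q_c(b)=1$, while $q_i(a)q_i(b)=0$ for every other link $i$. Applying \eqref{eq:green} to $a\otimes R_cv$ and $b\otimes v$ yields $1\le\|R_cv\|\le\frac\beta2\|a\|\|b\|$. Hence $\sigma_cm_c\le6\beta^2$, and
\begin{align}
\sigma_cq_c(u)^2\le6\beta^2\|u\|^2.\label{eq:rootlink}
\end{align}

{\em Step 2: potentials.} For $j\in\cT_c$, define
\begin{align*}
p_j=\sum_{i\in\cV'\setminus\cT_c}\Big(\frac{m_i}{N-m_c}\Big)^2R_iv+\sum_{i\in\cT_c:\,j\in\cT_i}R_iv.
\end{align*}
Given $\by\in(\R^n)^{\cT_c}$ and $a\in\R^{\cT_c}$, apply \eqref{eq:green} to $\tilde\by$ and $\tilde a\otimes v$. By \eqref{eq:extension},
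\begin{align}
\Big|\sum_{j,l\in\cT_c}y_j^Tp_{j\wedge l}\,a_l\Big|\le\beta\|\by\|\|a\|.\label{eq:kernel}
\end{align}
Let $\mathcal L=\{j\in\cT_c:\|p_j\|\ge\frac12\}$. For $i\in\cT_c\setminus\{c\}$, we have $\|p_i-p_{\pi(i)}\|=\|R_iv\|\ge1$. So link $i$ has an endpoint $j\in\mathcal L$, and $\sigma_i\le s_j$. Since $u\ge0$, the sum of $q_i(u)^2$ over the links $i$ incident to $j$ is at most $2q_j(u)^2$. Therefore
\begin{align}
\sum_{i\in\cT_c\setminus\{c\}}\sigma_iq_i(u)^2\le2\sum_{j\in\mathcal L}s_jq_j(u)^2.\label{eq:cover}
\end{align}
Let $\mathcal L'=\{j\in\mathcal L:m_j\ge16\beta\}$. As $q_j(u)^2\le m_j\|u_{\cT_j}\|^2$, Proposition~\ref{pro:tree}(i) gives
\begin{align}
\sum_{j\in\mathcal L\setminus\mathcal L'}s_jq_j(u)^2\le256\beta^2\|u\|^2.\label{eq:small}
\end{align}

{\em Step 3: large subtrees.} Fix $k\in\cT_c$, and put $\xi_j=\sum_{l\in\cT_k}p_{j\wedge l}$ for $j\in\cT_k$. For nonempty $\mathcal P\subset\cT_k$, let $\bar\xi_{\mathcal P}$ be the mean of $\xi$ on $\mathcal P$, and let $E_{\mathcal P}=|\mathcal P|^{-1}\sum_{j,l\in\mathcal P}p_{j\wedge l}$. By \eqref{eq:kernel},
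\begin{align*}
\sum_{j\in\cT_k}\|\xi_j\|^2\le\beta^2m_k,\qquad\|E_{\mathcal P}\|\le\beta.
\end{align*}
For $i\in\cT_k$, the pieces of $\cT_i$ are $\{i\}$ and the subtrees of the children of $i$. Decomposing the variance of $\xi$ recursively over these pieces gives
\begin{align}
\sum_{i\in\cT_k}\ \sum_{\text{pieces $\mathcal P$ of $\cT_i$}}|\mathcal P|\,\|\bar\xi_{\mathcal P}-\bar\xi_{\cT_i}\|^2=\sum_{j\in\cT_k}\|\xi_j-\bar\xi_{\cT_k}\|^2\le\beta^2m_k.\label{eq:variance}
\end{align}
Nodes $l\notin\cT_i$ contribute equally to all $\xi_j$ with $j\in\cT_i$. Also, $j\wedge l=i$ when $j$ and $l$ lie in different pieces of $\cT_i$. Hence, for every piece $\mathcal P$ of $\cT_i$,
\begin{align*}
\bar\xi_{\mathcal P}-\bar\xi_{\cT_i}=(m_i-|\mathcal P|)p_i+E_{\mathcal P}-E_{\cT_i}.
\end{align*}

Now suppose $i\in\mathcal L'\cap\cT_k$. Then $\beta\ge\|E_{\{i\}}\|=\|p_i\|\ge\frac12$, so $m_i\ge8$. Each piece contained in $\cS_i$ thus has at most $m_i/2$ nodes, and for such a piece $\|\bar\xi_{\mathcal P}-\bar\xi_{\cT_i}\|\ge m_i/4-2\beta\ge m_i/8$. The sizes of these pieces add up to $s_i$, so \eqref{eq:variance} implies
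\begin{align*}
\sum_{i\in\mathcal L'\cap\cT_k}s_im_i^2\le64\beta^2m_k.
\end{align*}
As $k\in\cT_c$ was arbitrary, Proposition~\ref{pro:carleson} yields $\sum_{i\in\mathcal L'}s_iq_i(u)^2\le256\beta^2\|u\|^2$. Combining this with \eqref{eq:rootlink}, \eqref{eq:cover}, and \eqref{eq:small} proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
For couplings that do not depend on the $f_i$'s, Theorems~\ref{thm:odd} and~\ref{thm:even} hold even if the nodes always start at their local minimizers. Indeed, any $\by\in\cZ_n$ is the vector of local minimizers for $f_i(x)=\frac\Theta2\|x-y_i\|^2$, and these functions give the same dynamics and the same $V$ as those used in Proposition~\ref{pro:linear}.
\end{remark}

Together, Theorems~\ref{thm:hypo}--\ref{thm:even} establish \eqref{eq:law} with explicit constants:

\begin{corollary}\label{cor:tree}
For every tree $\cG$,
\begin{align*}
\frac{\Lambda}{130}&\le\frac\Gamma\Theta\tau^*(\cG,n)\le315\Lambda,&&\text{if $n$ is even},\\
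\frac16\Big(\mu+\frac1{n\lambda_2}\Big)&\le\frac\Gamma\Theta\tau^*(\cG,n)\le60\Big(\mu+\frac1{n\lambda_2}\Big),&&\text{if $n$ is odd}.
\end{align*}
\end{corollary}

The examples below, in which $\Theta=\Gamma=1$, show three different effects of parity:

\begin{example}
On a path, every $\sigma_i$ is $1$, $\mu=\lfloor N/2\rfloor$, and $\lambda_2=2-2\cos(\pi/N)$. Hence $\tau^*\asymp N$ for even $n$ and $\tau^*\asymp N+N^2/n$ for odd $n$. For $n=1,2,3,4$, the orders are $N^2,N,N^2,N$.\hfill$\blacksquare$
\end{example}

\begin{example}\label{exa:binary}
On a complete binary tree, the row sums $\sum_{i\in\cV':\,l\in\cT_i}m_i$ of $M$ are $O(N)$, so $1/\lambda_2=O(N)$. A link between a child and a grandchild of the root has $\sigma_i\asymp m_i\asymp N$. By Proposition~\ref{pro:tree}(iv), $\Lambda\asymp\mu\asymp1/\lambda_2\asymp N$. Here \eqref{eq:benchmark} has the optimal order in every dimension.\hfill$\blacksquare$
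\end{example}

\begin{example}
Insert a node in the middle of each link of the tree in Example~\ref{exa:binary}. We still have $\mu\asymp1/\lambda_2\asymp N$, but now every $\sigma_i$ is $1$, so that $\Lambda=\lambda_2^{-1/2}$. Hence $\tau^*\asymp\sqrt N$ for every even $n$, whereas $\tau^*\asymp N$ for every odd $n$, however large.\hfill$\blacksquare$
\end{example}

The last corollary passes from trees to the worst case over all networks:

\begin{corollary}\label{cor:graphs}
Let $3\le D<N$. The maximum of $\tau^*(\cG,n)$ over the connected $N$-node graphs of diameter at most $D$ is, up to absolute constant factors, $\frac\Theta\Gamma N$ if $n$ is even and $\frac\Theta\Gamma N(1+\frac Dn)$ if $n$ is odd.
\end{corollary}

\begin{proof}
A ZGS algorithm on a spanning tree of $\cG$ is a ZGS algorithm on $\cG$. A breadth-first spanning tree has diameter at most $2D$. For this tree, $\Lambda\le\mu\le N/2$, and the row sums of $M$ give $1/\lambda_2\le2D\mu\le ND$. Corollary~\ref{cor:tree} yields the upper bounds.

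For the lower bounds, take a path with $\ell$ links and attach the remaining nodes to its two ends as leaves, as evenly as possible. The diameter is at most $\ell+2$. For even $n$, let $\ell=1$. The central link has $m_i=\lfloor N/2\rfloor$ and $\sigma_i=\lfloor N/2\rfloor-1$, so $\Lambda\asymp N$ by Proposition~\ref{pro:tree}(iv). For odd $n$, let $\ell=\lfloor D/3\rfloor$. Each end, together with its leaves, has at least $N/3$ nodes, so $\mu\ge N/3$. The difference $u$ of the uniform probability vectors on these two sets has $\|u\|^2\le6/N$, and $q_i(u)^2=1$ on the $\ell$ links of the path. Hence $1/\lambda_2\ge\ell N/6$, and Corollary~\ref{cor:tree} applies.
\end{proof}

\section{Conclusion}\label{sec:concl}

In this paper, we have found the order of the optimal convergence time of ZGS algorithms on every tree, and in the worst case over general graphs, for bounded-gain couplings that are differentiable at the optimizer. The Lyapunov condition that defines these algorithms forces each link of a tree to have a resistive direction when the dimension is odd. When the dimension is even, rotations remove this obstacle, and the remaining limit is the parameter $\Lambda$. We have not determined the optimal time on each individual graph with cycles, nor whether couplings that are Lipschitz but not differentiable at the optimizer can evade the lower bounds.

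\end{document}
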